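# Bias or Misfit? Why Slow and Noisy Unbiased Learners Are Fitted with Confirmation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Godara (2025) found by simulation that a Bayesian agent in a two-armed Bernoulli bandit is assigned a confirmation bias when an asymmetric Q-learning model is fitted to its choices. He attributed this to its decreasing learning rate. We prove that the effect has a more general cause.

We study the two-rate confirmation model with counterfactual feedback, in a limit of long blocks, slow learning, noisy choices and reward probabilities near 1/2. Consider an agent that tends to favor the arm that has paid more, and whose preferences are unaffected by its own past choices. Suppose it differs in the limit from every unbiased member of the fitted family. Then, outside one explicit degenerate case, every maximizer of the expected log-likelihood has confirmation bias. This covers Bayesian inference, decreasing and *increasing* learning rates, internal noise and heterogeneous populations. It remains true when the fitted rates may decay by a bounded factor, no faster than Bayesian rates.

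With fair rewards and feedback below an explicit threshold, we also show that separating a confirmation-biased learner of rate $\alpha$ from a matched unbiased noisy learner takes at least order $\alpha^{-2}$ trials. Finally, we give an exact three-trial test for asymmetry in the two-rate rule.

## 1 Introduction

The two-armed Bernoulli bandit (TABB) is a standard tool for asking whether people weigh evidence evenly. In the version with counterfactual information, the subject chooses an arm and then sees the rewards of both. The usual analysis fits the *confirmation model* (Palminteri et al., 2017; Lefebvre et al., 2022). Choices are a softmax of two values, updated by

$$
Q^i_{t+1}=Q^i_t+\begin{cases}\alpha_C\,(r^i_t-Q^i_t)&\text{after confirming evidence},\\ \alpha_D\,(r^i_t-Q^i_t)&\text{after disconfirming evidence}.\end{cases}\tag{1}
$$

Confirming evidence is a positive prediction error on the chosen arm or a negative one on the unchosen arm. An estimate with $\alpha_C>\alpha_D$ is reported as confirmation bias.

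This inference can fail. Katahira (2018) showed that asymmetric updating produces choice autocorrelation, so that perseveration can be mistaken for it. Findling et al. (2019) showed that learning noise produces apparent choice hysteresis. Closest to our work, Godara (2025) found that even a Bayesian agent is fitted with confirmation bias. Using an approximate moment analysis, he explained this by the low switching rate that both bias and decreasing learning rates produce.

Each of these studies concerns a particular mechanism. They leave open which unbiased agents will be fitted with a bias, and why its sign should be confirmatory. To our knowledge, the sign of the fitted bias has not been proved even for the Bayesian agent.

We answer both questions for slow learners with noisy choices and reward probabilities near 1/2. Raising the bias together with the mean learning rate feeds the model's error in predicting *the subject's choices* back into its values. This corrects a slowly varying error, whatever its source. The fit therefore favors a positive bias, and decreasing learning rates play no special role.

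We first define the agents, rewrite Eq. (1) as a filter and state the main result, Theorem 1. Section 2 proves it. Section 3 applies it to specific agents, bounds what model comparison can achieve, and describes an experiment that detects real asymmetry.

## Agents and models

### Impartial agents

A block has $T$ trials. We code rewards as $r^i_t\in\{\pm1\}$ and choices as $a_t\in\{\pm1\}$, with $+1$ for arm 1. Put $x_t=(r^1_t-r^2_t)/2$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Let the filtration $(\mathcal G_t)$ record the rewards, the state of the environment and the agent's private variables. Given $\mathcal G_{t-1}$, the rewards $r^1_t,r^2_t$ are independent with means $\rho^1_t,\rho^2_t$. We call the agent **impartial** if

$$a_t=\operatorname{sign}(m_t-U_t),$$

where $m_t\in[-1,1]$ is $\mathcal G_{t-1}$-measurable, and the $U_t$ are independent, uniform on $[-1,1]$ and independent of $\mathcal G_T$.

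The preference $m_t$ may depend arbitrarily on past rewards and private variables, but the realized choices do not affect it. Given the full past $\mathcal F_{t-1}=\mathcal G_{t-1}\vee\sigma(a_1,\dots,a_{t-1})$, the variables $a_t,r^1_t,r^2_t$ are independent, and $a_t$ has mean $m_t$.

### Mapping the confirmation model to a filter

Write $\alpha=(\alpha_C+\alpha_D)/2$ and $b=(\alpha_C-\alpha_D)/2$. The normalized confirmation bias of Palminteri et al. (2017) is then $b/\alpha$. Both values start at the neutral level $0$. With $D_t=(Q^1_t-Q^2_t)/2$, the model predicts that $a_t$ has mean $\tanh(\beta D_t)$.

A natural response to Godara's finding is to let the fitted rates decay. We therefore multiply both rates by $\phi_t=\phi(t/T)$. The schedule $\phi$ ranges over a fixed compact set $\Phi\subset C^1[0,1]$ of positive nonincreasing functions with $\phi(0)=1$, containing the constant $1$. The standard model is $\Phi=\{1\}$.

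Put $\kappa(\phi)=\max\,(1/\phi)'$. The parameter set $\Theta_T$ consists of all $\theta=(\alpha,b,\beta,\phi)$ with

$$\alpha>0,\qquad |b|\le\alpha,\qquad \alpha+|b|\le1,\qquad \beta\ge0,\qquad \phi\in\Phi,\qquad \kappa(\phi)\le\alpha T.$$

The last condition lets the reciprocal of the mean rate grow by at most one per trial, which is its growth under Bayesian updating.

Since $Q^i_t\in[-1,1]$, we have $|r^i_t-Q^i_t|=1-r^i_tQ^i_t$. Eq. (1) becomes

$$Q^i_{t+1}=(1-\alpha\phi_t)Q^i_t+\phi_t\big[\alpha r^i_t\pm b\,a_t(1-r^i_tQ^i_t)\big],\tag{2}$$

with the upper sign for arm 1. Define

$$(kf)_t=\sum_{j<t}k_{tj}f_j,\qquad k_{tj}=\phi_j\prod_{j<l<t}(1-\alpha\phi_l),\qquad v_t=\tfrac12(r^1_tQ^1_t+r^2_tQ^2_t).$$

Subtracting the two equations in (2) gives the exact representation

$$D=k(\alpha x+ba-bav).\tag{3}$$

The term $b\,ka$ is a trace of past choices. It reflects the link between asymmetry and choice history noted by Katahira (2018).

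The expected log-likelihood per trial, relative to coin tossing, is

$$G_T(\theta)=\frac1T\sum_{t=1}^T\mathbb E\big[m_t\beta D_t-\log\cosh(\beta D_t)\big].\tag{4}$$

This is the criterion that maximum likelihood optimizes when many independent blocks are pooled (White, 1982).

### The main result

Consider one impartial agent for each $T$, and a scale $\eta=\eta_T>0$ for its preferences. For processes on $[0,1]$, write $\langle f,h\rangle=\int_0^1\mathbb E[f(s)h(s)]\,ds$.

**(A1) Noisy choices and nearly fair rewards.** We have $\eta\to0$ and $\liminf\eta\sqrt T>0$. For a constant $L$,
$$\|m_t\|_4\le L\eta\sqrt{T/t},\qquad |\rho^i_t|\le L/\sqrt T.$$

**(A2) Slow learning.** The agents can be realized on one probability space so that, for every $s\in(0,1]$,
$$T^{-1/2}\sum_{t\le sT}x_t\to X(s),\qquad m_{\lceil sT\rceil}/\eta\to M(s)\qquad\text{in }L^2.$$

**(A3) Reward seeking.** $\langle M,X\rangle>0$.

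The scale $\eta$ may tend to zero arbitrarily slowly. The limiting preference $M$ need not be linear in the rewards, Gaussian or Markov.

For $\lambda\ge0$, the continuous counterpart of $k$ is

$$K_\lambda(s,\sigma)=\phi(\sigma)e^{-\lambda\int_\sigma^s\phi},\qquad (K_\lambda f)(s)=\int_0^sK_\lambda(s,\sigma)f(\sigma)\,d\sigma.$$

We suppress the dependence on $\phi$. We write $K_\lambda dX$ for the same integral against $dX$, defined by integration by parts. This is legitimate because (A1) gives $\|X(s)-X(\sigma)\|_2\le(1+L)|s-\sigma|^{1/2}$. The processes $uK_\lambda dX$ are the limiting preferences of slow unbiased members of the fitted family.

**(A4) Misfit.** The process $M$ is not $uK_\lambda dX$ for any $u\ge0$, $\phi\in\Phi$ and $\lambda\ge\kappa(\phi)$. Moreover, there is no $u>0$ for which $R=M-uX$ satisfies both
$$\int_0^1R\,ds=0\ \text{ a.s.}\qquad\text{and}\qquad\Big\langle R,\int_0^{\cdot}X\,d\sigma\Big\rangle=0.\tag{5}$$

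The second requirement removes a degenerate case at zero learning rate, in which the misfit integrates to exactly zero along almost every path.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) If (A4) holds, there is $\delta>0$ such that, for all large $T$,*
$$\sup_{\Theta_T}G_T\ \ge\ \sup_{\Theta_T\cap\{b\le0\}}G_T+\delta\eta^2.$$
*In particular, every maximizer has $\alpha_C>\alpha_D$.*

*(ii) Suppose that $\eta^2T$ is bounded and $G_T(\theta_T)\ge\sup G_T-o(\eta^2)$. Then $\liminf b_T/\alpha_T\ge0$. If (A4) holds, then $\liminf b_T/\alpha_T>0$.*

The suprema are global. The fitted model is not assumed to learn slowly or to choose noisily.

## 2 Explaining the sign

We rescale the parameters as

$$\lambda=\alpha T,\qquad u=\frac{\beta\alpha\sqrt T}{\eta},\qquad g=\beta bT,\qquad \nu_T=\frac1{\eta\sqrt T}.$$

Thus $b/\alpha=\nu_Tg/u$ when $\beta>0$. By (A1), we may pass to subsequences on which $\nu_T\to\nu\in[0,\infty)$.

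We will show that the fit reduces to maximizing

$$\Gamma(\lambda,\phi,u,g)=\langle M,Z\rangle-\tfrac12\langle Z,Z\rangle-\tfrac12\nu^2g^2V_\lambda,\tag{6}$$

where

$$Z=uK_\lambda dX+gK_\lambda M,\qquad V_\lambda=\iint_{\sigma<s}K_\lambda(s,\sigma)^2\,d\sigma\,ds.$$

The domain is $\Lambda_\nu=\{\phi\in\Phi,\ \lambda\ge\kappa(\phi),\ u\ge\nu|g|\}$.

All terms are finite. Indeed, $\|M(s)\|_2\le L/\sqrt s$, so $M$ belongs to $\mathcal L=L^1([0,1];L^2)$ and $\|Z(s)\|_2$ is bounded. By dominated convergence, the convergence to $M$ in (A2) also holds in $\mathcal L$.

We solve the limiting problem first and then justify the reduction.

### 2.1 The limiting fit

The sign comes from the passivity of a first-order filter, a classical property in systems theory (Willems, 1972).

**Lemma 1.** *If $R\in\mathcal L$ and $y=K_\lambda R$, then*
$$\langle R,y\rangle\ge\big(\lambda-\tfrac12\kappa(\phi)\big)\langle y,y\rangle+\tfrac12\mathbb E\,y(1)^2,$$
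*with equality when $\phi\equiv1$. Moreover, $y=0$ only if $R=0$.*

*Proof.* Almost surely $y$ is absolutely continuous, with $y(0)=0$ and $y'=\phi(R-\lambda y)$. This proves the last claim. It also gives $Ry=\lambda y^2+(y^2)'/(2\phi)$, so

$$\int_0^1Ry=\int_0^1\big(\lambda-\tfrac12(1/\phi)'\big)y^2+\frac{y(1)^2}{2\phi(1)}.$$

Take expectations and use $\phi(1)\le1$. ∎

Integrating the kernels gives the resolvent identity

$$K_{\lambda+\varepsilon}=K_\lambda-\varepsilon K_{\lambda+\varepsilon}K_\lambda=K_\lambda-\varepsilon K_\lambda K_{\lambda+\varepsilon}.\tag{7}$$

By Fubini's theorem it also applies to $dX$.

**Proposition 2.** *Under (A3), $\sup_{\Lambda_\nu}\Gamma>0$. At any maximizer, $g\ge0$ if $\nu>0$, and $g>0$ if (A4) holds.*

*Proof.* At $\lambda=g=0$ and $\phi\equiv1$, we have $\Gamma=u\langle M,X\rangle-u^2\langle X,X\rangle/2$. This is positive for small $u>0$. In particular, a maximizer has $(u,g)\ne0$.

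Suppose a maximizer has $g\le0$, and let $R=M-Z$ be its residual. Replace $(\lambda,g)$ by $(\lambda+\varepsilon,g+\varepsilon)$ with $\varepsilon\ge0$. By (7), $Z$ becomes

$$Z_\varepsilon=Z+\varepsilon y_\varepsilon,\qquad y_\varepsilon=K_{\lambda+\varepsilon}R.\tag{8}$$

The first two terms of (6) change by $\varepsilon\langle R,y_\varepsilon\rangle-\varepsilon^2\langle y_\varepsilon,y_\varepsilon\rangle/2$. By Lemma 1 and $\kappa(\phi)\le\lambda$, the total change in $\Gamma$ is at least

$$\frac\varepsilon2\Big[(\lambda+\varepsilon)\langle y_\varepsilon,y_\varepsilon\rangle+\mathbb E\,y_\varepsilon(1)^2\Big]+\frac{\nu^2}2\Big[g^2V_\lambda-(g+\varepsilon)^2V_{\lambda+\varepsilon}\Big].\tag{9}$$

This expression must be nonpositive whenever the new point lies in $\Lambda_\nu$. There are three cases.

*Case $\nu>0$, $g<0$.* The choice $\varepsilon=-g$ is feasible and makes (9) positive. This case is therefore impossible, even without (A4).

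*Case $\nu=0$.* Every $\varepsilon>0$ is feasible, so $y_\varepsilon=0$ and hence $R=0$. Taking $\varepsilon=-g$ in (8) gives $M=uK_{\lambda-g}dX$. This contradicts (A4).

*Case $\nu>0$, $g=0$.* Here $u>0$, so small $\varepsilon$ is feasible. Dividing (9) by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives

$$\lambda\langle y_0,y_0\rangle+\mathbb E\,y_0(1)^2=0.$$

If $\lambda>0$, then $R=0$, contradicting (A4).

If $\lambda=0$, then $\kappa(\phi)\le0$ forces $\phi\equiv1$. Hence $Z=uX$ and $\int_0^1R=0$ almost surely. Lemma 1 gives $\langle R,K_0R\rangle=0$. Small changes of $g$ in either direction are feasible, so $\langle R,K_0M\rangle=\partial_g\Gamma=0$. Subtracting yields $\langle R,K_0X\rangle=0$. Thus (5) holds, again contradicting (A4). ∎

### 2.2 Fits with slow learning rates

For sequences, write $[f,h]=T^{-1}\sum_t\mathbb E f_th_t$. The constants $c,C>0$ in this section do not depend on $T$.

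We use the following inequality of Rio (2009). If $\mathbb E[\zeta\mid Y]=0$, then

$$\|Y+\zeta\|_4^2\le\|Y\|_4^2+3\|\zeta\|_4^2.\tag{10}$$

In particular, $\|\sum\zeta_j\|_4^2\le3\sum\|\zeta_j\|_4^2$ for martingale differences. We also use

$$z^2/2-z^4/12\le\log\cosh z\le z^2/2.\tag{11}$$

Since $\Phi$ is compact, its members are uniformly bounded below. Therefore

$$c(1-\alpha)^{t-1-j}\le k_{tj}\le(1-c\alpha)^{t-1-j},\qquad \alpha\sum_jk_{tj}\le1,\qquad\alpha\sum_tk_{tj}\le C.\tag{12}$$

**Lemma 3.** *If $\nu_T\to\nu$ and the rescaled parameters of $\theta_T\in\Theta_T$ converge to $(\lambda,\phi,u,g)$, then $G_T(\theta_T)/\eta^2\to\Gamma(\lambda,\phi,u,g)$.*

*Proof.* Let $\xi=a-m$ and $H=\beta D/\eta$. By (3),

$$H=u_T\frac{kx}{\sqrt T}+g_T\frac{km}{\eta T}+g_T\nu_T\frac{k\xi}{\sqrt T}-g_T\nu_T\frac{k(av)}{\sqrt T}.\tag{13}$$

Each of $x$, $\xi$ and $av$ is a bounded martingale difference plus a drift of size at most $L/\sqrt T$. Also $\sum_t\|m_t\|_4\le2L\eta T$. By (10), every term of (13) is bounded in $L^4$, uniformly in $t$ and $T$. Hence (11) gives

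$$G_T/\eta^2=[m/\eta,H]-\tfrac12[H,H]+O(\eta^2).$$

We treat the terms of (13) in turn.

*The first two terms.* We have $k_{tj}-K_\lambda(t/T,j/T)\to0$ uniformly. For deterministic weights $w_j$,

$$\Big\|T^{-1/2}\sum_jw_jx_j\Big\|_2\le(1+L)\max_j|w_j|.$$

We may therefore approximate $K_\lambda(s,\cdot)$ by step functions and apply (A2). Together with the convergence to $M$ in $\mathcal L$, this shows that the sum of the first two terms at $t=\lceil sT\rceil$ tends to $Z(s)$ in $L^2$.

*The third term.* It is orthogonal to every square-integrable $\mathcal G_T$-measurable variable, including $m$ and the first two terms. Further, $\mathbb E(k\xi)_t^2=\sum_jk_{tj}^2(1-\mathbb Em_j^2)$ and $[m,m]\le2L\eta\to0$. Its contribution to $[H,H]$ thus tends to $\nu^2g^2V_\lambda$.

*The last term.* The bracket in (2) has modulus at most $3\alpha$. Its conditional mean has modulus at most $\alpha(L/\sqrt T+2|m_t|)$. Hence

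$$\max_{i,t}\|Q^i_t\|_2\le C\alpha(\sqrt T+\eta T)\to0.$$

Splitting $av$ into its martingale part and its drift gives $\|k(av)_t\|_2/\sqrt T\le C\max_{i,j}\|Q^i_j\|_2\to0$.

Dominated convergence now gives (6). ∎

We also need the limit to be strictly concave along rays.

**Lemma 4.** *Under (A1)–(A3), $Z\ne0$ whenever $(u,g)\ne0$.*

*Proof.* If $Z=0$, then (7) gives $K_0(u\,dX+gM)=Z+\lambda K_0Z=0$. That is,

$$u\int_0^s\phi\,dX+g\int_0^s\phi M\,d\sigma=0\quad\text{for all }s.$$

Consider increments over $[\frac12,\frac12+h]$. The conditional variance of $x_t$ tends uniformly to $1/2$, so the increment of the first integral has $L^2$ norm at least $c\sqrt h-Lh$. The increment of the second is $O(h)$. Thus $u=0$. Since $M\ne0$ by (A3), also $g=0$. ∎

### 2.3 Fits with fast learning rates

It remains to exclude fits whose memory is much shorter than the block.

**Lemma 5.** *Assume (A1)–(A3). Let $\theta_T\in\Theta_T$ satisfy $\lambda=\alpha T\to\infty$. If either $b\le0$ for all $T$ or $\eta^2T$ is bounded, then $\limsup G_T(\theta_T)/\eta^2\le0$.*

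*Proof.* Write the input in (3) as $bm_t+e_t+\zeta_t$, where $bm_t+e_t$ is its conditional mean given $\mathcal F_{t-1}$. Then $|e_t|\le2L\alpha/\sqrt T$ and $|\zeta_t|\le6\alpha$. We obtain

$$D=\frac b\alpha\,y+N,\qquad y=\alpha km,\qquad N=k(e+\zeta).$$

*Step 1: the size of $N$.* By (12), $|ke|\le2L/\sqrt T=o(\sqrt\alpha)$.

Given $\mathcal F_{t-1}$ and $r^1_t$, the mean of the input is affine in $r^1_t$, with slope $(\alpha-bm_tQ^1_t)/2$. Consequently,

$$\mathbb E\zeta_t^2\ge\tfrac14(1-L^2/T)\,\alpha^2\,\mathbb E(1-|m_t|)^2\ge c\alpha^2\qquad(t\ge T/4)$$

for large $T$. With (10) and (12), this gives

$$\|N_t\|_4\le C\sqrt\alpha\quad\text{for all }t,\qquad\|N_t\|_2\ge c\sqrt\alpha\quad\text{for }t\ge T/2.\tag{14}$$

*Step 2: consequences of slow learning.* We claim that

$$[m,N]=o(\eta\sqrt\alpha),\qquad [y,y]\ge c\eta^2.\tag{15}$$

Fix $\varepsilon>0$. Choose a process $\widetilde M$ within $\varepsilon$ of $M$ in $\mathcal L$ that is constant in time on each of finitely many intervals. Replacing $m_t$ by $\eta\widetilde M(t/T)$ in the first argument changes $[m,N]$ by at most $C(\varepsilon+o(1))\eta\sqrt\alpha$.

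For any interval $I$, the column bound in (12) and orthogonality of the $\zeta_j$ give $\|\sum_{t\in I}N_t\|_2\le C\sqrt T$. After the replacement, the inner product is therefore $O_\varepsilon(\eta/\sqrt T)=o(\eta\sqrt\alpha)$. Letting $\varepsilon\to0$ proves the first claim.

The filter $\alpha k$ tracks a step process with an error that decays like $(1-c\alpha)^n$ at $n$ trials after each jump. Its column sums are bounded, so

$$\frac1T\sum_t\|y_t-m_t\|_2\le\eta\big(C\varepsilon+o(1)+O_\varepsilon(1/\lambda)\big).$$

By Cauchy–Schwarz, $[y,y]^{1/2}\ge\eta\big(\int_0^1\|M(s)\|_2\,ds-o(1)\big)$. This proves the second claim.

*Step 3: the choice trace.* If $[m,D]\le0$, then $G_T\le0$ by (4). We may thus assume $[m,D]>0$. We show that

$$[m,D]=o(\eta\sqrt\alpha),\qquad\max_{t\ge T/2}\frac{|b|}\alpha\|y_t\|_4=o(\sqrt\alpha).\tag{16}$$

We will use two bounds:

$$\|y_t\|_4\le C\eta\sqrt T\min\big(\alpha\sqrt t,\ t^{-1/2}\big),\qquad[m,m]\le C\eta^2\log(1/\eta).\tag{17}$$

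The first follows from (A1) and (12), splitting the sum at $j=t/2$ to obtain the factor $t^{-1/2}$. The second follows by summing $\mathbb Em_t^2\le\min(1,L^2\eta^2T/t)$. In particular, $\|y_t\|_4\le C\eta$ for $t\ge T/2$.

After passing to subsequences, three cases cover the hypotheses.

(a) *$\eta^2T$ is bounded.* Then $\sqrt\alpha\ge c\eta\sqrt\lambda$. By (17),
$$|[m,y]|\le C\eta^2\sum_t\min(\alpha,1/t)\le C\eta^2\log\lambda=o(\eta\sqrt\alpha).$$
Together with (15), this gives (16).

(b) *$\alpha\ge\eta$.* The row and column bounds in (12) make $\alpha k$ a uniformly bounded operator for $[\cdot,\cdot]$. Thus $|[m,y]|\le C[m,m]=o(\eta\sqrt\alpha)$. Also $\eta=o(\sqrt\alpha)$, so (16) holds.

(c) *$\alpha<\eta$ and $b\le0$.* Put $\alpha_t=\alpha\phi_t$. The recursion $y_{t+1}=y_t+\alpha_t(m_t-y_t)$ gives
$$m_ty_t=y_t^2+\frac{y_{t+1}^2-y_t^2}{2\alpha_t}-\frac{\alpha_t}2(m_t-y_t)^2.$$
Sum by parts, using $y_1=0$ and $1/\alpha_t-1/\alpha_{t-1}\le1$. By (15) and (17),
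$$[m,y]\ge\tfrac12[y,y]-C\alpha[m,m]\ge c\eta^2.$$
Hence $0<[m,D]\le[m,N]-c\eta^2|b|/\alpha$. By (15), this yields both $[m,D]=o(\eta\sqrt\alpha)$ and $\eta|b|/\alpha=o(\sqrt\alpha)$, which proves (16).

*Step 4: the inverse temperature.* By (14) and (16),

$$c\sqrt\alpha\le\|D_t\|_2\le\|D_t\|_4\le C\sqrt\alpha\qquad(t\ge T/2).$$

Take $\beta_0=\eta/\sqrt\alpha$. At this value, (4), (11) and (16) give $G_T\le o(\eta^2)-c\eta^2+C\eta^4<0$.

The process $D$ does not depend on $\beta$, so $G_T$ is concave in $\beta$. It vanishes at $\beta=0$, and is therefore negative for all $\beta\ge\beta_0$. For $\beta\le\beta_0$, it is at most $\beta_0[m,D]=o(\eta^2)$. ∎

### 2.4 Proof of Theorem 1

Suppose that, along a subsequence, $G_T(\theta_T)\ge\sup G_T-o(\eta^2)$. Suppose also that either $b_T\le0$ throughout or $\eta^2T$ is bounded. We show that the rescaled parameters have a further subsequence converging to a maximizer of $\Gamma$. We may assume $\nu_T\to\nu$.

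Any point of $\Lambda_\nu$ with $u>\nu|g|$ is a limit of admissible parameters: take

$$\alpha=\frac{\lambda+1/T}T,\qquad b=\frac{\alpha\nu_Tg}u,\qquad\beta=\frac{u\eta}{\alpha\sqrt T}.$$

Since $\Gamma$ is continuous in $u$, Lemma 3 and Proposition 2 give

$$\liminf G_T(\theta_T)/\eta^2\ge\sup_{\Lambda_\nu}\Gamma>0.\tag{18}$$

By Lemma 5, $\lambda_T$ is bounded. Write $(u_T,g_T)=z_Tw_T$, where $z_T>0$ and $w_T$ is a unit vector. Pass to a subsequence on which $\lambda_T$, $\phi_T$ and $w_T$ converge.

Varying $\beta$ moves $(u,g)$ along the ray $zw_T$. On this ray, $G_T/\eta^2$ is concave in $z$ and vanishes at $0$. By Lemmas 3 and 4, it converges pointwise to a quadratic with negative leading coefficient. It is therefore eventually negative beyond some fixed $z_0$, and (18) forces $z_T\le z_0$.

A further subsequence now converges to a point of $\Lambda_\nu$. By Lemma 3 and (18), this point maximizes $\Gamma$.

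If (i) failed, we could choose such a sequence with $b_T\le0$. Its limit would be a maximizer with $g\le0$, contrary to Proposition 2.

For (ii), start with a subsequence attaining $\liminf b_T/\alpha_T$. Here $\nu>0$, so the limiting maximizer has $u>0$, and $b_T/\alpha_T\to\nu g/u$. Proposition 2 gives both conclusions. ∎

## 3 Consequences for studies of human behavior

### 3.1 Which unbiased agents appear biased

**Corollary 6.** *Consider a stationary bandit with $\rho^i_t=\mu_i/\sqrt T$, where the constants $\mu_i$ may be zero. Let $\liminf\beta^*_T>0$ and $\beta^*_T=o(\sqrt T)$. Assumptions (A1)–(A4) hold with $\eta=\beta^*_T/\sqrt T$ for each of the following agents.*

1. *The Bayesian agent with uniform priors that applies a softmax with inverse temperature $\beta^*_T$ to its posterior means.*
2. *An unbiased Q-learner, started at $0$, with rate $\psi(t/T)/T$ and inverse temperature $B\beta^*_T$. The pair $(B,\psi)$ may be random, independently of the rewards. Both are bounded between positive constants, and $\psi$ is continuous. We exclude only the case in which $B$ is deterministic and $\psi$ is a deterministic $\lambda\phi$ with $\phi\in\Phi$ and $\lambda\ge\kappa(\phi)$.*
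3. *Any learner in item 2, including the excluded ones, with $\eta\,n(t/T)$ added to the argument of its softmax. Here $n$ is an independent, centered, $L^4$-continuous process with $\operatorname{Var}\int_0^1n>0$.*

*Proof.* Inequality (10) gives (A1). Donsker's theorem, Skorokhod's representation and the fourth-moment bounds give (A2). The limit is $X(s)=W(s)/\sqrt2+\mu s$, where $W$ is a Brownian motion and $\mu=(\mu_1-\mu_2)/2$.

*Item 1.* Here $m_t=\tanh\big(\beta_T^*\sum_{j<t}x_j/(t+1)\big)$. Thus $M(s)=X(s)/s$, and (A3) holds. The norm $\|M(s)\|_2$ is unbounded near $0$, so $M\ne uK_\lambda dX$. Moreover,

$$\int_0^1(M-uX)\,ds=\int_0^1\big[\log(1/\sigma)-u(1-\sigma)\big]\,dX(\sigma)$$

has positive variance. This excludes (5).

*Item 2.* Here $M(s)=\int_0^sw(s,\sigma)\,dX(\sigma)$, with $w(s,\sigma)=B\psi(\sigma)e^{-\int_\sigma^s\psi}$. Positivity of $w$ gives (A3).

If $M=uK_\lambda dX$, then conditioning on $(B,\psi)$ and applying the Itô isometry gives $w=uK_\lambda$ almost surely. Hence $\psi=\lambda\phi$ and $B=u/\lambda$, which is the excluded case.

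In the same way, the first equation of (5) would give $\int_\sigma^1(w(s,\sigma)-u)\,ds=0$ for all $\sigma$, almost surely. The inner product in (5) equals

$$\frac12\,\mathbb E\int_0^1\!\!\int_\sigma^1\big(w(s,\sigma)-u\big)\big(s-\sigma+\mu^2s^2\big)\,ds\,d\sigma.$$

As a function of $s$, the first factor has integral zero and is strictly decreasing, while the second is strictly increasing. The expression is therefore negative, so (5) fails.

*Item 3.* The limit $M$ gains the summand $n$, which leaves $\langle M,X\rangle$ unchanged. Conditionally on $(X,B,\psi)$, the variable $\int_0^1M$ has positive variance. This gives both parts of (A4). ∎

For a Bayesian agent at fixed temperature, $\eta^2T$ is constant. By Theorem 1(ii), its fitted normalized bias stays bounded away from zero as blocks grow longer. This proves a long-block form of Godara's observation for the confirmation model.

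Item 2 gives the same conclusion for increasing or oscillating learning rates. It also covers a pooled population of ordinary constant-rate Q-learners who differ only in temperature.

### 3.2 Model comparison

Collecting more blocks does not remove the error. Fix a $T$ for which Theorem 1(i) holds. Restrict $\beta$ to a sufficiently large bounded interval and allow $\alpha=0$, so that the parameter set is compact. A block has finitely many outcomes, so the average log-likelihood per trial, relative to coin tossing, converges uniformly to $G_T$ over independent, identically distributed blocks.

Almost surely, the maximum likelihood estimate eventually has $\alpha_C>\alpha_D$. Its advantage over every fit with $\alpha_C\le\alpha_D$ grows linearly in the number of blocks, so it also overcomes the BIC penalty.

One might instead add unbiased noisy learners to the list of candidate models. The next result limits how quickly any comparison can separate them from biased ones. It holds at every finite $T$.

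**Theorem 7.** *Let the rewards be independent fair signs. Consider the constant-rate confirmation model with $0<b\le\alpha\le1/2$, $\beta>0$ and feedback strength $\gamma=\beta b/\alpha<1$. There is an unbiased Q-learner, with Gaussian noise in its initial values and updates, such that the laws of rewards and choices over $T$ trials satisfy*

$$\mathrm{KL}(\mathbb P_{\rm biased}\,\|\,\mathbb P_{\rm noisy})\le C(\beta,\gamma)\,T\alpha^2.$$

Divergences add over independent blocks. By Pinsker's inequality, at fixed $\beta$ and $\gamma$, every test performs asymptotically at chance when the total number of trials is $o(\alpha^{-2})$.

*Proof.* Put

$$\alpha'=\alpha-\beta b,\qquad P=\frac{\beta b}{1-\alpha}\le2\alpha,\qquad q=P\big[1-(1-\alpha)(1-\alpha')\big].$$

Let the noisy learner choose with mean $\tanh h_t$, where

$$h_1\sim\mathcal N(0,P),\qquad h_{t+1}=(1-\alpha')h_t+\beta\alpha x_t+\mathcal N(0,q),$$

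with independent Gaussian terms. This is an unbiased Q-learner with rate $\alpha'$ and inverse temperature $\beta\alpha/\alpha'$.

*The likelihood.* Given the rewards, its likelihood relative to coin tossing is

$$\ell'=\mathbb E_h\prod_t\frac{e^{a_th_t}}{\cosh h_t}\ \ge\ \mathbb E_h\prod_te^{a_th_t-h_t^2/2}.$$

The right side is a Gaussian integral. We evaluate it with the Kalman (1960) recursion, treating $a_t$ formally as an observation of $h_t$ with unit noise variance.

Since $1+P=(1-\alpha')/(1-\alpha)$, the predictive variance stays equal to $P$. The predictive mean obeys

$$\hat h_1=0,\qquad\hat h_{t+1}=(1-\alpha)\hat h_t+\beta\alpha x_t+\beta ba_t.$$

Using $a_t^2=1$, we obtain

$$\log\ell'\ge\sum_t\Big[-\tfrac12\log(1+P)+\frac P{2(1+P)}+\frac{a_t\hat h_t-\hat h_t^2/2}{1+P}\Big].$$

The first two terms in the bracket sum to at least $-P^2/4$.

Under the biased law, $a_t$ has conditional mean $\tanh J_t$, where $J=\beta D$. For all real $z$,

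$$z\tanh z-\log\cosh z\le z^2/2,\qquad(z-\tanh z)^2\le z^2-\tanh^2z\le\tfrac23z^4.$$

Completing the square in $\hat h_t$ now gives

$$\mathrm{KL}\le\sum_t\mathbb E\Big[\tfrac14P^2+\tfrac12PJ_t^2+J_t^4+(\hat h_t-J_t)^2\Big].\tag{19}$$

*The moments.* Under the biased law,

$$D_{t+1}=(1-\alpha)D_t+b\tanh(\beta D_t)+\zeta_t,$$

where $\zeta_t$ is a martingale difference with $|\zeta_t|\le6\alpha$. The first two terms together have modulus at most $(1-\alpha')|D_t|$. By (10), $\|D_t\|_4^2\le108\alpha/(1-\gamma)$.

By (2), $S=(Q^1+Q^2)/2$ decays at rate $\alpha$ and is driven by martingale differences of modulus at most $2\alpha$. Hence $\mathbb ES_t^2\le4\alpha$, and

$$\mathbb Ev_t^2=\tfrac12(\mathbb ES_t^2+\mathbb ED_t^2)\le C\alpha.$$

Finally, (3) gives $\hat h-J=\beta b\,k(av)$, and the $a_tv_t$ are martingale differences. Therefore $\mathbb E(\hat h_t-J_t)^2\le C\beta^2b^2\le C\alpha^2$. Every term in (19) is thus at most $C(\beta,\gamma)\alpha^2$. ∎

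Up to the small term $\beta b\,k(av)$, the confirmation model is the Kalman filter that an observer would use to track an unbiased noisy learner from its choices.

### 3.3 A potential experiment

The remaining term in (3) suggests where to look for real asymmetry. It makes the choice trace depend on how surprising the rewards were. We can isolate it with trials on which both arms pay the same amount.

On the first two trials, set $r^1_t=r^2_t=z_t$. Let $z_1,z_2$ be independent fair signs, independent of the agent's private variables $\omega$. Record the third choice and compute

$$Y=-z_1z_2\,a_2a_3.$$

**Proposition 8.** *Suppose the agent starts from $Q^1=Q^2=0$ and follows Eq. (1) with trial-specific rates $\alpha_t\pm b_t\in[0,1]$ determined by $\omega$, where $\alpha_1>0$. Suppose that, given $\omega$ and the past, its choice has mean $f_t(D_t;a_1,\dots,a_{t-1},\omega)$, with $f_3$ strictly increasing in its first argument. Then $\mathbb E[Y\mid\omega]$ has the sign of $b_2$. If $b_2=0$ almost surely, $Y$ is a fair sign.*

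*Proof.* Eq. (2) gives $D_2=b_1a_1$ and $Q^1_2+Q^2_2=2\alpha_1z_1$. Since $D_1$ and $D_2$ do not involve the rewards, $(a_1,a_2,\omega)$ is independent of $(z_1,z_2)$.

A second update gives $D_3=A+b_2\alpha_1w$, where

$$A=(1-\alpha_2)b_1a_1+b_2a_2,\qquad w=-z_1z_2a_2.$$

Given $(a_1,a_2,\omega)$, the sign $w$ is fair. As $Y=wa_3$,

$$\mathbb E[Y\mid a_1,a_2,\omega]=\tfrac12\big[f_3(A+b_2\alpha_1)-f_3(A-b_2\alpha_1)\big],$$

with the other arguments of $f_3$ held fixed. This has the sign of $b_2$. ∎

A binomial test on $Y$ across independent blocks is therefore exact. It tolerates perseveration, reward-independent learning-rate schedules, reward-independent decision noise and differences between subjects.

The behavioral prediction is simple. A confirmation-biased subject repeats the second choice more often after two different ties than after two identical ones.

## 4 Discussion

Under the assumptions of Theorem 1, a fitted confirmation bias follows from misfit of the unbiased model, even though the agent's choices have no influence on its preferences. The Bayesian agent is one instance. Letting the fitted rates decay, within the limits allowed here, does not remove the effect as long as some misfit of the kind in (A4) remains.

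It is well known that hidden persistent variables can imitate dependence on past choices (Heckman, 1981; Gupta and Brody, 2022). Theorem 1 adds a definite sign at the global optimum, after the learning rate and temperature have been refitted. It applies even when there is no hidden variable and the misfit is a deterministic function of the observed rewards.

Theorem 7 gives a quantitative form to the link between learning noise and apparent hysteresis described by Findling et al. (2019). Biechy et al. (2026) prove a different non-identifiability result, which matches a biased agent to an unbiased one in another environment. Our two agents face the same observed rewards. Task designs that separate asymmetry from perseveration have been proposed by Vidal-Perez et al. (2025), and Proposition 8 is in the same spirit.

Theorem 1 is asymptotic and concerns the pooled likelihood. It does not cover separate fits to short blocks, nearly deterministic choices, or reward probabilities far from 1/2. Nor does it cover the four-rate model, fits with a separate perseveration term, or tasks without counterfactual feedback. It does not show that people are unbiased. It shows that, in this regime, a confirmatory fit is the expected outcome for a broad class of unbiased learners, so evidence of a real bias must come from a more specific test.
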